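\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{The Gross-Pitaevskii limit of closed-loop Nash equilibria\\
for weakly scattering players with a speed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratic mean field games with a linear local coupling are imaginary time
Gross-Pitaevskii equations. For dilute bosons, the coupling constant of that
equation is a scattering length. We determine what it is for rational players.
We consider $N$ players on the three dimensional torus, with a pair cost of
range $1/(\lambda N)$, where $\lambda$ is fixed and small, and with a speed
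limit that relaxes near another player. We prove that {\em every} closed-loop
Nash equilibrium converges, at an algebraic rate, to the smooth solution of a
Gross-Pitaevskii game, provided the speed limit accommodates that solution.
The horizon is arbitrary if the effective coupling is repulsive, and short if it
is attractive. The coupling constant is given by two thirds of the scattering
length of three halves of the potential. It differs from the mean field value,
and from the value for the open-loop equilibria that minimize the potential of
the game.
\end{abstract}

\maketitle

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang,
Malham\'e and Caines \cite{HMC}, replaces a game between many players by two
partial differential equations. Swiecicki, Gobron and Ullmo \cite{SGU,USG}
observed that, for a cost quadratic in the velocity and linear in the local
density, these equations are the Gross-Pitaevskii equation in imaginary time.
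They proposed to carry over to games what physicists know about that equation.
One of the deepest such facts concerns its microscopic origin. In three
dimensions it describes $N$ bosons whose interaction has a range of order $1/N$.
Collisions are then rare and strong, pair correlations survive as $N\to\infty$,
and the coupling constant is a scattering length rather than the integral of the
potential \cite{Dyson,LSY,ESY}. Similar corrections are known for coagulating
Brownian particles \cite{HR}, and the bosonic ground state has been related to
cooperative stochastic control \cite{ADRU}.

For games, the convergence of $N$-player equilibria is hardest in the
closed-loop case, where the players observe and react to one another. For smooth
interactions it was established through the master equation \cite{CDLL} and by
compactness \cite{Lacker}, and open-loop and closed-loop play then have the same
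limits \cite{Djete1}. Local couplings were obtained by Cardaliaguet \cite{Card}
for a slowly shrinking range, and moderate interactions were studied in
Refs.~\cite{FGL,Djete2}. In these regimes each player feels a diverging number
of neighbors. For singular interactions, Carmona, Cerenzia and Palmer \cite{CCP}
solved ergodic games with inverse square costs explicitly, and found that in one
dimension the local statistics depend on the information of the players. The
factor $3/2$ that appears below is already visible in their formulas.

Here we solve the closed-loop convergence problem at the Gross-Pitaevskii scale,
for weak scattering and under a speed limit. The result covers all exact
equilibria and all approximate ones, with no assumption of symmetry or of a
Markov property. The limit is a Gross-Pitaevskii game whose coupling constant is
neither the mean field one nor the bosonic one.

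We first define the game. The players $i=1,\dots,N$ live on
$\mathbb{T}=\mathbb{R}^3/\mathbb{Z}^3$ and start from independent positions of
density $m_0$. Their dynamics and costs are
\begin{equation}\label{game}
dX_i=a_i\,dt+dW_i ,\qquad
J_i=\E\Big[\int_0^T\Big(\tfrac12|a_i|^2-U_0(X_i)+F_i\Big)dt+c_T(X_i(T))\Big].
\end{equation}
The $W_i$ are independent standard Brownian motions, and $m_0>0$, $U_0$, $c_T$
are smooth. The interaction is
\begin{equation}
F_i=\sum_{j\ne i}V_N(X_i-X_j),\qquad
V_N(x)=\frac{1}{N\epsilon^3}\,v\Big(\frac x\epsilon\Big),\qquad
\epsilon=\frac1{\lambda N}<\frac12 ,
\end{equation}
where $v\not\equiv0$ is smooth, radial, supported in the unit ball, and of any
sign. A typical player has a number of encounters of order one. Each lasts a
time of order $\epsilon^2$ and costs an amount of order $\lambda$.

Influencing an encounter takes a speed of order $1/\epsilon$. We therefore
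replace the usual assumption of bounded controls by a bound that depends on the
distance $d_i$ from player $i$ to her nearest neighbor. Controls are
{\em admissible} if
\begin{equation}\label{speed}
|a_i|\le A_i\equiv K+\kappa S(d_i),\qquad
S(r)=\frac\lambda\epsilon\Big(1+\frac r\epsilon\Big)^{-\gamma},\qquad
\frac32<\gamma\le2 .
\end{equation}
For independent uniformly distributed players, $\gamma>3/2$ is exactly the
condition that $\E A_i^2$ stays bounded as $N\to\infty$.

A closed-loop strategy is a progressively measurable function of the
trajectories of all the players which obeys Eq.~\eqref{speed}. The dynamics is
solved in the weak sense. A profile is a {\em closed-loop $\delta$-equilibrium}
if no player can lower her cost by more than $\delta$ by changing strategy. Nash
equilibria correspond to $\delta=0$. We write $\cc_i(t)$ for the expected cost
of player $i$ on $[t,T]$, given the trajectories up to time $t$.

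In the open-loop game the controls are instead processes adapted to the initial
positions and the noises, and Eq.~\eqref{speed} is a constraint shared by all.
A unilateral change of $a_i$ changes $J_i$ and the potential
\begin{equation}
\mathcal P=\sum_i\Big(J_i-\tfrac12\,\E\int_0^TF_i\,dt\Big)
\end{equation}
by the same amount. The admissible minimizers of $\mathcal P$ are thus open-loop
equilibria.

The candidate limits are the mean field games
\begin{equation}\label{mfg}
-\partial_tu-\tfrac12\Delta u+\tfrac12|\nabla u|^2=gm-U_0,\qquad
\partial_tm-\tfrac12\Delta m-\nabla\cdot(m\nabla u)=0,
\end{equation}
with $u(T)=c_T$ and $m(0)=m_0$. Here $g>0$ is repulsive, which is opposite to
the convention of Ref.~\cite{SGU}. The functions $\Phi=e^{-u}$ and
$\Gamma=m/\Phi$ solve the Gross-Pitaevskii equations
$-\partial_t\Phi=\frac12\Delta\Phi+(U_0-g\Phi\Gamma)\Phi$ and
$\partial_t\Gamma=\frac12\Delta\Gamma+(U_0-g\Phi\Gamma)\Gamma$.

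To define the coupling constants, let $\mathcal G(x)=1/(4\pi|x|)$ on
$\mathbb R^3$. For $0\le\theta\le3/2$ and $\lambda\|v\|_\infty\le1/4$, set
\begin{equation}\label{scat}
f_\theta=1-\theta\lambda\,\mathcal G*(vf_\theta),\qquad
g_\theta=\int vf_\theta\,dx .
\end{equation}
The first equation is solved by a Neumann series, and $|f_\theta-1|\le1/4$. It
is the zero energy scattering equation
$\Delta f_\theta=\theta\lambda vf_\theta$, whose scattering length is
$\theta\lambda g_\theta/4\pi$. Differentiating gives
$\partial_\theta g_\theta=-\lambda\int vf_\theta\,\mathcal G*(vf_\theta)<0$,
so that
\begin{equation}\label{order}
g_{3/2}<g_1<g_0=\int v\,dx .
\end{equation}

\medskip\noindent{\bf Theorem.}
{\em Let $3/2<\gamma\le2$ and $\kappa\ge8\|v\|_\infty$. There is $\lambda_0>0$,
depending only on $\gamma$ and $\kappa$, such that the following holds for
$0<\lambda\le\lambda_0$. Let $(u,m)$ be a smooth solution of Eq.~\eqref{mfg}
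with $|\nabla u|\le K$. Assume that $g\ge0$ or that $T\le T_0$, where $T_0>0$
depends only on $K$, $\kappa$ and $\|m_0\|_\infty$. Let
$d\bar X_i=-\nabla u(t,\bar X_i)dt+dW_i$ with $\bar X_i(0)=X_i(0)$, so that the
$\bar X_i$ are independent and have density $m$.

(i) Closed-loop Nash equilibria exist. If $g=g_{3/2}$, every closed-loop
$\delta$-equilibrium with $0\le\delta\le1$ satisfies
\begin{equation}\label{main}
\frac1N\sum_i\E\Big[\sup_{t\le T}|X_i-\bar X_i|
+|\cc_i(0)-u(0,X_i(0))|\Big]\le C\,(N^{-c}+\delta^c).
\end{equation}

(ii) Admissible minimizers of $\mathcal P$ exist. If $g=g_1$, each of them
satisfies $\frac1N\sum_i\E\sup_{t\le T}|X_i-\bar X_i|\le CN^{-c}$.

The exponent $c>0$ depends only on $\gamma$. The constant $C$ does not depend on
$N$, on $\delta$ or on the equilibrium.}
\medskip

A smooth solution of Eq.~\eqref{mfg} exists for every $T$ when $g\ge0$
\cite{CLLP}, and one then takes $K$ large. When $g<0$ and
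$K>\|\nabla c_T\|_\infty$, a contraction argument gives one with
$|\nabla u|\le K$ for small $T$.

The origin of the two constants is simple. Two nearby closed-loop players share
a short range value $w(x_1-x_2)$, and their Nash equation is
$-\Delta w+\frac12|\nabla w|^2+|\nabla w|^2=V_N$. The last term on the left is
the effect of the opponent's feedback. The Bellman equation for $\mathcal P$ is
instead $-\Delta w+|\nabla w|^2=V_N$. The substitution $e^{-\theta w}$ turns
these into scattering equations, with $\theta=3/2$ and $\theta=1$ respectively.
The work lies in showing that $N$ players, who may condition on the whole past
of the crowd, have no other way to behave at equilibrium.

We settle existence first. Let $\Pi_A$ be the projection on the ball of radius
$A$, and let $\Ham_A(p)=\max_{|a|\le A}(-a\cdot p-\frac12|a|^2)$. This function
is convex and its gradient is $\Pi_A$. The Nash system on $\mathbb T^N$ is
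\[
-\partial_tu_i-\tfrac12\Delta u_i+\Ham_{A_i}(\nabla_iu_i)
+\sum_{j\ne i}\Pi_{A_j}(\nabla_ju_j)\cdot\nabla_ju_i=F_i-U_0(x_i),
\qquad u_i(T)=c_T(x_i).
\]
For fixed $N$ its nonlinearity is locally Lipschitz, with linear growth in the
gradient. Duhamel's formula, Gronwall's lemma and Schauder estimates give a
global classical solution. By It\^o's formula the feedbacks
$-\Pi_{A_i}(\nabla_iu_i)$ form a Nash equilibrium. The same argument solves the
Bellman equation of $\mathcal P$. Its optimal feedback is Lipschitz in space, so
it generates an open-loop minimizer.

From now on $N$ is large. The constants $C$ and $c$ are as in the Theorem and may
change from line to line. A constant $C_*$ depends only on $\gamma$ and
$\kappa$, and ``$\lambda$ small'' refers only to these two parameters. We write
$\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\Ea$ for
$\frac1N\sum_i\E$, and $\err$ for $C(N^{-c}+\delta^c)$. An integral of a process
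without limits is over $t\in[0,T]$. For a function $\varphi$ we write
$\varphi_{ij}=\varphi(X_i-X_j)$, and the indices $i,j,k$ in a sum are distinct.

To begin the proof, we show that admissible controls cannot bind the players
into clusters. Introduce the mesoscopic length
$\ell=N^{-(2\gamma-3)/30}\ge N^{-1/30}$ and the functions
\[
h^0(x)=\frac{\one_{|x|\le2\ell}}{N(|x|+\epsilon)^2},\qquad
h'(x)=S(|x|)\one_{|x|\le N^{-1/3}},\qquad h=h^0+h' .
\]
They are radially nonincreasing. One has $h^0\le S$, $h\le 2S\le N$, and
$S(r)\le\ell^{10}$ for $r\ge N^{-1/3}$. Hence, with $K'=K+\kappa$,
\begin{equation}\label{Abound}
A_i\le K+\kappa\ell^{10}+\kappa\max_jh'_{ij}\le K'+\kappa\max_jh'_{ij}.
\end{equation}
Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$, and set $G=4\lambda^{-1}\chi(|x|/\ell)\,\mathcal G*S^2$. We have
$S^2/\lambda=N^{-1}\epsilon^{-3}(1+|x|/\epsilon)^{-2\gamma}$ with $2\gamma>3$.
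By Newton's theorem, $\lambda^{-1}\mathcal G*S^2$ is therefore comparable to
$1/[N(|x|+\epsilon)]$, and
\begin{equation}\label{G}
0\le G\le C_*\lambda\le\tfrac12,\qquad|\nabla G|\le C_*h,\qquad
\Delta G\le-\frac{h^2}\lambda+\frac{C_*}{N\ell^3}\one_{|x|\le2\ell}.
\end{equation}
The quantities to be controlled are
\begin{gather*}
H_i=\sum_jh_{ij},\qquad H_i'=\sum_jh'_{ij},\qquad Q_i=\sum_jh_{ij}^2,\qquad
\Theta_i=\sum_jG_{ij},\\
R_i=\sum_{j,k}\big(h_{ij}h_{ik}+h_{ij}h_{jk}+h_{ij}^2G_{ik}\big),\qquad
n(t)=\sup_y\frac{\#\{j:|X_j(t)-y|\le2\ell\}}{N\ell^3}.
\end{gather*}
Thus $Q_i$ measures binary encounters, $R_i$ three-body effects, and $n$ the
largest mesoscopic density. From the definitions,
\begin{equation}\label{alg}
H_i^2\le Q_i+R_i,\qquad\sum_jh_{ij}H_j\le Q_i+R_i,\qquad
Q_i\Theta_i\le\tfrac12Q_i+R_i .
\end{equation}
The drift of $\Theta_i$ is
$\sum_j[\Delta G_{ij}+(a_i-a_j)\cdot\nabla G_{ij}]$. For small $\lambda$,
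Eqs.~\eqref{Abound}--\eqref{alg} give
\begin{equation}\label{dTheta}
d\Theta_i\le\Big[-\frac{Q_i}{2\lambda}+C(n+H_i)+C_*R_i\Big]dt+d\mathcal M_i,
\qquad d\langle\mathcal M_i\rangle\le C_*(Q_i+R_i)\,dt,
\end{equation}
where $\mathcal M_i$ is the martingale part of $\Theta_i$.

\medskip\noindent{\bf Lemma 1.}
{\em For small $\lambda$, any admissible adapted controls and any $i$,
\begin{equation}\label{apriori}
\big\|\sup_t\Theta_i\big\|_4+\Big\|\int Q_i\Big\|_4\le C,\qquad
\Big\|\int(H_i+R_i)\Big\|_4+\sup_t\|\Theta_i(t)\|_2\le CN^{-c}.
\end{equation}
Outside an event $\mathcal B$ of probability at most $CN^{-20}$, one has
$\sup_tn\le M$ and $\max_i\int H'_i\le\ell^5$. The constant $M$ depends only on
$K'$, $\|m_0\|_\infty$ and $T$, and is nondecreasing in $T$.}
\medskip

{\em Proof.} Let $\tau$ be the first time at which
$\int_0^tQ_i=\sqrt\lambda\log N$ for some $i$, with $\tau=T$ if there is none.
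Switch off all the controls after $\tau$. The new controls are admissible, and
we work with this modified system until the end of the proof.

We first compare it with independent Brownian motions started from the uniform
law, whose expectation we call $\E_0$. Fix an integer $B$. Let $\Xi$ be a sum of
at most $N^B$ functionals with values in $[0,N^B]$, each depending on at most
$B$ trajectories. If $\lambda$ is small in terms of $B,\gamma,\kappa$, then
\begin{equation}\label{transfer}
\E\,\Xi\le C\ell^{-1}\E_0\,\Xi+N^{-B}.
\end{equation}
To see this, take one term, and let $\mathcal Z$ be the Girsanov density that
removes the drifts of the players it involves. By Eq.~\eqref{Abound}, the
quadratic variation of $\log\mathcal Z$ is at most
$3B\kappa^2\sqrt\lambda\log N$. The exponential martingale inequality gives
$\PP(\mathcal Z<\ell)\le N^{-3B}$ for small $\lambda$. On the complementary
event we use $1\le\mathcal Z/\ell$. Under $\mathcal Z\PP$ these players are
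independent Brownian motions with bounded initial density, which proves
Eq.~\eqref{transfer}. We shall only use values of $B$ that depend on $\gamma$
alone.

Next we estimate occupation times under $\E_0$. Let
$1/N\le r,r'\le6\ell$ and $o\in\{i,j\}$. Let $\Lambda_j(r)$ be the time spent
with $|X_j-X_i|\le r$. Let $\Lambda_{jk}$ be the time spent with both
$|X_j-X_i|\le r$ and $|X_k-X_o|\le r'$. From any starting point, Brownian motion
on $\mathbb T$ spends before $T$ an expected time at most $Cr^2$ in a ball of
radius $r$. By the Markov property, for every integer $p$,
\[
\|\Lambda_j(r)\|_p\le C_pr^2,\qquad
\|\Lambda_{jk}\|_p\le C_p\min(r,r')^2 .
\]
The conditional mean of $\Lambda_{jk}$ given $X_i,X_j$ is
$\frac{4\pi}3r'^3\Lambda_j(r)$. Its conditional mean given $X_i,X_k$ is at most
$Cr^3\Lambda_k(r')$ if $o=i$, and at most $C\min(r,r')^3\Lambda_k(r+r')$ if
$o=j$. In both cases the $L^p$ norm of the latter mean is at most $C_pr^3r'^2$.

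We use Rosenthal's inequality \cite{Ros}. For at most $N$ nonnegative variables
$y_l$ that are independent given a $\sigma$-field $\mathcal F$, it gives
\[
\Big\|\sum_ly_l\Big\|_p\le
C_p\Big\|\sum_l\E[y_l|\mathcal F]\Big\|_p+C_pN^{1/p}\max_l\|y_l\|_p .
\]
The sum $\sum_{j,k}\Lambda_{jk}$ is four times the average, over all subsets $I$
of players, of $\sum_{j\in I,\,k\notin I}\Lambda_{jk}$. Apply the inequality to
the sum over $k$, given $X_i$ and $(X_j)_{j\in I}$. Then apply it to the sum
over $j$, given $X_i$ and $X_k$. Since $Nr,Nr'\ge1$, we obtain
\begin{equation}\label{occ}
\Big\|\sum_j\Lambda_j(r)\Big\|_p\le C_pN^{1+1/p}r^3,\qquad
\Big\|\sum_{j,k}\Lambda_{jk}\Big\|_p\le
C_pN^{2/p}\big[N^2r^3r'^3+\min(r,r')^2\big].
\end{equation}

Decompose the supports of $h$ and $G$ into $O(\log N)$ dyadic shells
$r/2<|x|+\epsilon\le r$. On such a shell,
\[
Nr^3h\le C\ell,\qquad Nr^3h'\le C\ell^{10},\qquad Nr^3h^2\le C,\qquad
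NrG\le C .
\]
Put $\rho=1/(N\ell)$. Let $R_i^{\rm far}$ collect the terms of $R_i$ in which at
least one of the two distances exceeds $\rho$. For these terms
$N^2rr'\ge1/\ell$. On a pair of shells, the product of $h_{ij}h_{ik}$ or
$h_{ij}h_{jk}$ with the bracket in Eq.~\eqref{occ} is at most
$C\ell^2+C(N^2rr')^{-1/2}$. For $h_{ij}^2G_{ik}$ it is at most
$Cr'^2+C(N^2rr')^{-1}$. Both bounds are $O(\sqrt\ell)$. Under $\E_0$ we thus have
\[
\Big\|\int(H_i+R_i^{\rm far})\Big\|_p\le C_pN^{2/p}\sqrt\ell\,\log^2N,\qquad
\Big\|\int H_i'\Big\|_p\le C_pN^{1/p}\ell^{10}\log N .
\]
Apply Eq.~\eqref{transfer} to the $p$-th powers, with $p$ and then $B$ large,
and use Markov's inequality. Outside an event of probability $CN^{-21}$, the
controlled system satisfies
\begin{equation}\label{far}
\int(H_i+R_i^{\rm far})\le\ell^{1/4},\qquad\int H_i'\le\ell^5 .
\end{equation}

The remaining terms of $R_i$ come from close triple encounters, which we count.
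Let $\mathcal N_i$ be the graph in which $\{j,k\}$ is an edge if $X_j$ and $X_k$
are at some time both within $2\rho$ of $X_i$. The drifts are $O(N)$. Hence,
outside an event whose probability decays faster than any power of $N$, no
player moves by more than $\rho/2$ in a time $N^{-2}$. Every edge then satisfies
$N^2\Lambda_{jk}\ge1$, where $o=i$ and $r=r'=3\rho$.

Consider the product of the numbers $N^2\Lambda_{jk}$ over a set of $l$ pairs.
Summed over all sets of disjoint pairs, its $\E_0$-mean is at most
$(CN^4\rho^6)^l$, by conditioning on $X_i$. Summed over all sets of pairs with a
common vertex $j$, it is at most $C_lN(N^3\rho^5)^l$, by conditioning on $X_i$
and $X_j$. Both $N^4\rho^6$ and $N^3\rho^5$ are at most $N^{-9/5}$. A graph with
more than $2l^2$ edges contains $l$ edges of one of these two kinds. Using
Eq.~\eqref{transfer} with $l=1$ and $l=15$, we find
\begin{equation}\label{graph}
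\PP(\mathcal N_i\text{ has an edge})\le CN^{-1},\qquad
\PP(\mathcal N_i\text{ has more than }450\text{ edges})\le CN^{-21}.
\end{equation}
An edge $\{j,k\}$ contributes six terms to $R_i-R_i^{\rm far}$, each bounded by
$Q_i$, $Q_j$ or $Q_k$. With at most $450$ edges, this gives
\begin{equation}\label{near}
\int_0^\tau(R_i-R_i^{\rm far})\,dt\le2700\sqrt\lambda\log N .
\end{equation}

We turn to the density. Fix $(t,y)$, and let $\varphi\ge0$ solve
$\partial_s\varphi+\frac12\Delta\varphi+K'|\nabla\varphi|=0$ on $[0,t]$ with
$\varphi(t,x)=\ell^{-3}\chi(|x-y|/4\ell)$. The comparison principle gives
$\varphi\le\ell^{-3}$ and $|\nabla\varphi|\le C\ell^{-4}$. Duhamel's formula in
$L^1$ gives $\|\nabla\varphi(s)\|_{L^1}\le C(t-s)^{-1/2}$. Hence
$\|\varphi(0)\|_{L^1}\le M_0$, where $M_0$ depends only on $K'$ and $T$ and is
nondecreasing in $T$. By It\^o's formula and Eq.~\eqref{Abound},
\[
\frac1N\sum_j\varphi(t,X_j(t))\le\frac1N\sum_j\varphi(0,X_j(0))
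+\frac{C}{N\ell^4}\sum_j\int H_j'+\mathcal M(t),
\]
where $\mathcal M$ is a martingale with
$\langle\mathcal M\rangle\le C/(N\ell^8)$. Except with probability
$Ce^{-N\ell^8/C}$, the first term on the right is at most
$M_0\|m_0\|_\infty+1$ by Hoeffding's inequality, and $\mathcal M(t)\le1$. The
middle term is $O(\ell)$ when Eq.~\eqref{far} holds for all players. Take a
union bound over a grid of mesh $N^{-2}$ in $(t,y)$, and use the above bound on
displacements. This gives $\sup_tn\le M\equiv M_0\|m_0\|_\infty+3$ outside an
event of probability $CN^{-20}$.

It remains to remove the stopping time. Let
$L_i=\sup_t[\Theta_i(0)+\mathcal M_i-\frac12\langle\mathcal M_i\rangle]$. The
initial positions are independent and $N\int G\,dx\le C\ell^2$, so
$\E e^{\Theta_i(0)}\le C$. Therefore $\PP(L_i>x)\le Ce^{-x}$. For small
$\lambda$, Eq.~\eqref{dTheta} gives
\begin{equation}\label{Li}
\Theta_i(t)+\frac1{4\lambda}\int_0^tQ_i\,ds\le
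L_i+\int_0^t\big[C(n+H_i)+C_*R_i\big]ds .
\end{equation}
Suppose that $\tau<T$, that $n\le M$, and that Eqs.~\eqref{far} and
\eqref{near} hold for all players. Then for some $i$
\[
L_i\ge\Big(\frac1{4\sqrt\lambda}-2700\,C_*\sqrt\lambda\Big)\log N-C
\ge22\log N ,
\]
provided $\lambda$ is small. So, outside an event $\mathcal B$ of probability
$CN^{-20}$, all these bounds hold and $\tau=T$. There the modified and the
original systems coincide.

On $\mathcal B$ all our quantities are $O(N^4)$. The bound on $\int(H_i+R_i)$
now follows from Eqs.~\eqref{far}--\eqref{near}. The bounds on $\sup_t\Theta_i$
and $\int Q_i$ follow from Eq.~\eqref{Li}. Finally
$\E_0\Theta_i(t)^2\le C(\ell^4+\ell/N)$, and Eq.~\eqref{transfer} gives the
bound on $\|\Theta_i(t)\|_2$. \hfill$\square$\medskip

We next build the two-body correction. Following an idea that goes back to Dyson
\cite{Dyson}, and that is used for diffusions in Ref.~\cite{HR}, it trades $V_N$
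for a soft potential. Let $\eta(x)=\ell^{-3}\eta_1(x/\ell)$, where $\eta_1$ is a
fixed smooth radial probability density supported in the ball of radius $1/2$,
and let $\eta_2=\eta*\eta$. For $\theta\in\{1,3/2\}$ and $g=g_\theta$, put
\[
f(x)=f_\theta(x/\epsilon)+\frac{\theta g}N\,\mathcal G*\eta_2(x),\qquad
w=-\theta^{-1}\log f .
\]
Then $f\ge1/2$, and $f=1$ for $|x|\ge\ell$ by Newton's theorem. Thus $w$ is a
smooth function on $\mathbb T$. One has
$\Delta f=\theta V_Nf_\theta(\cdot/\epsilon)-\theta g\eta_2/N$ and
$|g|\le2\pi\|v\|_\infty\le\kappa$. The integral of $|\Delta f|$ over the ball of
radius $r$ is therefore at most
$4\pi\theta\|v\|_\infty N^{-1}\min(r/\epsilon,1)^3$. Since $f$ is radial,
\begin{equation}\label{wbound}
|\nabla w|\le8\|v\|_\infty h^0\le\kappa h^0,\qquad|w|\le CG .
\end{equation}
Moreover $-\Delta w+\theta|\nabla w|^2=\Delta f/(\theta f)$, which we write as
\begin{equation}\label{cell}
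-\Delta w+\theta|\nabla w|^2=V_N-\frac gN\eta_2+O\big(\ell(h+h^2)\big).
\end{equation}
Indeed the remainder is
$-\theta gV_N(\mathcal G*\eta_2)/(Nf)+g\eta_2(f-1)/(Nf)$. It is bounded using
$|V_N|\le Ch^2$, $\mathcal G*\eta_2\le C/\ell$, $\eta_2\le C\ell^{-3}$ and
$|f-1|\le C\ell h$.

Let $s_i=\sum_j\nabla w_{ij}$, and let $s_i'$ be the term of this sum that comes
from a nearest neighbor. That neighbor has the largest $h_{ij}$, so
\begin{equation}\label{s}
|s_i|\le\kappa H_i,\qquad|s_i'|\le A_i-K,\qquad|s_i-s_i'|^2\le CR_i .
\end{equation}
With $m^N=\frac1N\sum_j\delta_{X_j}$, we measure the distance to the expected
behavior by
\[
\xi_i=a_i+\nabla u(X_i)+s_i,\qquad D=\Ea\int|\xi_i|^2,\qquad
\nu=\eta*(m^N-m).
\]

\medskip\noindent{\bf Lemma 2.}
{\em For small $\lambda$ and any admissible controls,
\begin{equation}\label{nu}
\Ea\sup_t|X_i-\bar X_i|\le C\sqrt D+CN^{-c},\qquad
\sup_t\E\|\nu\|_{L^2}^2\le C_0Me^{3K^2T}D+CN^{-c},
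\end{equation}
where $C_0$ is a numerical constant.}
\medskip

{\em Proof.} The first bound follows from Gronwall's lemma and
Eqs.~\eqref{apriori} and \eqref{s}. For the second, write
$a_j=-\nabla u(X_j)+\alpha_j+\alpha_j'$ with
$\alpha_j=\Pi_{K'}(a_j)+\nabla u(X_j)$. Then $|\alpha_j'|\le\kappa H_j'$. Also
$|\alpha_j|\le\min(2K',|\xi_j|+|s_j|)$, so that
$|\alpha_j|^2\le2|\xi_j|^2+CH_j$.

The drift of $\nu$ is $\frac12\Delta\nu-\nabla\cdot(\mathcal J+\mathcal J')$,
where
\[
\mathcal J=\frac1N\sum_j\alpha_j\eta(\cdot-X_j)-\nu\nabla u
+O(\ell)\,\eta*(m^N+m),\qquad
\mathcal J'=\frac1N\sum_j\alpha_j'\eta(\cdot-X_j).
\]
Since $|\nabla\nu|\le C\ell^{-4}$, the drift of $\|\nu\|^2_{L^2}$ is at most
$\|\mathcal J\|_{L^2}^2+C\ell^{-4}N^{-1}\sum_jH_j'+C/(N\ell^5)$. By the
Cauchy-Schwarz inequality, outside $\mathcal B$,
\[
\|\mathcal J\|_{L^2}^2\le\frac{C_0M}{2N}\sum_j|\alpha_j|^2
+3K^2\|\nu\|_{L^2}^2+C\ell^2 .
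\]
The event $\mathcal B$ contributes $O(1/N)$, and
$\E\|\nu(0)\|_{L^2}^2\le C/(N\ell^3)$. Lemma 1 and Gronwall's lemma conclude the
proof. \hfill$\square$\medskip

We choose $T_0$ so that $\kappa C_0TMe^{3K^2T}\le1/8$ for $T\le T_0$. Under the
assumptions of the Theorem we then have
\begin{equation}\label{coerc}
g\,\E\int\|\nu\|_{L^2}^2\ge-\tfrac18D-CN^{-c}.
\end{equation}

We now come to the closed-loop game. Fix a $\delta$-equilibrium, and take
$\theta=3/2$. Let $\mathcal F_t$ be the filtration of the trajectories. Their
law is equivalent to that of Brownian motions, so every martingale is a
stochastic integral with respect to the $W_j$. As in the usual weak formulation
of differential games (see for instance Ref.~\cite{PT}),
\[
d\cc_i=-\big(\tfrac12|a_i|^2-U_0(X_i)+F_i\big)dt+\sum_{l=1}^Nz_{il}\cdot dW_l .
\]
Since $|a_i|^2+|F_i|\le C+CQ_i$, Lemma 1 and Doob's inequality give
$\|\sup_t|\cc_i|\|_4\le C$.

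The strategy $\beta_i=-\Pi_{A_i}(z_{ii})$ minimizes
$\frac12|a|^2+a\cdot z_{ii}$ over $|a|\le A_i$. Let $\PP'$ be the law when
player $i$ switches to it, and let $I_i=\int|a_i-\beta_i|^2$. By Girsanov's
theorem and strong convexity, her gain is
\[
\E'\int\Big(\tfrac12|a_i|^2-\tfrac12|\beta_i|^2+(a_i-\beta_i)\cdot z_{ii}\Big)
\ge\tfrac12\E'I_i .
\]
The right-hand side is the relative entropy of $\PP'$ with respect to $\PP$, and
it is at most $\delta$. Pinsker's inequality gives
$\E\min(I_i,1)\le3\sqrt\delta$. As $\|I_i\|_2\le C$ by Lemma 1, it follows that
\begin{equation}\label{best}
\E\int|a_i-\beta_i|^2\le C\delta^{1/4}.
\end{equation}

At this stage the crowd could still be random on the macroscopic scale, as in
the weak equilibria of Ref.~\cite{Lacker}. We therefore compare each player with
a fictitious one, who moves in the actual random crowd without affecting it. Let
$\tilde m=(\eta_2*m^N)\one_{n\le M}$ and $\Ham=\Ham_K$. The value $\hat u$ of the
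fictitious player is defined by a smoothed stochastic Bellman equation
\cite{Peng}:
\begin{equation}\label{ghost}
\hat u(t)=\E\Big[e^{(T-t)\Delta/2}c_T+\int_t^Te^{(s-t)\Delta/2}\phi(s)\,ds
\,\Big|\,\mathcal F_t\Big],\qquad
\phi=g\tilde m-U_0-\eta*\Ham(\nabla\hat u).
\end{equation}
The function $\Ham$ is Lipschitz, $\tilde m\le CM$, and $e^{t\Delta/2}$ maps
$L^\infty$ to $C^1$ with norm $O(t^{-1/2})$. Picard iteration therefore gives a
solution, with $\nabla\hat u$ and $\phi$ bounded by a deterministic constant
$C$. The heat semigroup then bounds $\hat u$ in $C^{3/2}$ as well, so that
$\eta*\Ham(\nabla\hat u)=\Ham(\nabla\hat u)+O(\sqrt\ell)$.

The source $\phi$ is smooth in space, with $\|\phi\|_{H^3}\le C\ell^{-6}$.
Martingale representation, applied to each Fourier coefficient, gives
$d\hat u=-(\frac12\Delta\hat u+\phi)dt+\sum_lq_l\cdot dW_l$. It\^o's formula for
$\|\hat u\|_{H^3}^2$ shows that $\sum_l\E\int\|q_l\|_{H^3}^2\le C\ell^{-12}$.
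Since $H^3\subset C^1$, a typical player has little influence on $\hat u$:
\begin{equation}\label{q}
\Ea\int\|q_i\|_{C^1}^2\le\frac C{N\ell^{12}}\le CN^{-1/2}.
\end{equation}
The It\^o-Wentzell formula, which here follows from the Fourier series, reads
\begin{equation}\label{IW}
d[\hat u(X_i)]=\big(-\phi+a_i\cdot\nabla\hat u+\nabla\cdot q_i\big)(X_i)\,dt
+\nabla\hat u(X_i)\cdot dW_i+\sum_lq_l(X_i)\cdot dW_l .
\end{equation}
Set
\[
p_i=\nabla\hat u(X_i),\qquad\pi_i=\Pi_K(p_i),\qquad\zeta_i=a_i+\pi_i+s_i,\qquad
Y_i=\cc_i-\hat u(X_i)-\sum_jw_{ij}.
\]
The next statement is the central one. It holds for either sign of $g$ and for
every $T$.

\medskip\noindent{\bf Lemma 3.}
{\em For small $\lambda$, every closed-loop $\delta$-equilibrium satisfies
$\Ea\,Y_i(0)^2+\Ea\int|\zeta_i|^2\le\err$.}
\medskip

{\em Proof.} Write $dY_i=-b_i\,dt+\sum_lZ_{il}\cdot dW_l$. We denote by $r_i$ any
quantity such that
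\[
|r_i|\le C\big(H_i+R_i+\ell Q_i+\sqrt\ell+\|q_i\|_{C^1}
+\ell^{-3}\one_{\mathcal B}\big).
\]
By Lemma 1 and Eq.~\eqref{q}, $\Ea(\int|r_i|)^2\le CN^{-c}$. By
Eqs.~\eqref{cell} and \eqref{IW}, the terms $F_i$, $U_0$ and $g\tilde m$ cancel
in $b_i$, leaving
\[
b_i=\tfrac12|a_i|^2+a_i\cdot(p_i+s_i)+\Ham(p_i)-\sum_ja_j\cdot\nabla w_{ij}
+\theta\sum_j|\nabla w_{ij}|^2+r_i .
\]
Substitute $a_l=\zeta_l-\pi_l-s_l$ and
$\Ham(p_i)=\pi_i\cdot p_i-\frac12|\pi_i|^2$. Up to $O(R_i)$, both $|s_i|^2$ and
$-\sum_js_j\cdot\nabla w_{ij}$ equal $\sum_j|\nabla w_{ij}|^2$. Hence
\begin{equation}\label{cancel}
b_i=\tfrac12|\zeta_i|^2+\zeta_i\cdot(p_i-\pi_i)-\sum_j\zeta_j\cdot\nabla w_{ij}
+\big(\theta-\tfrac32\big)\sum_j|\nabla w_{ij}|^2+r_i .
\end{equation}
The last sum is not small, and it drops out only for $\theta=3/2$. Since
$|\zeta_i|\le2K'+2\kappa H_i$, we get
\begin{equation}\label{b}
|b_i|\le(C+\kappa H_i)|\zeta_i|+\kappa\sum_jh_{ij}|\zeta_j|+|r_i| .
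\end{equation}

We next bound $\zeta_i$ by $Z_{ii}=z_{ii}-p_i-s_i-q_i(X_i)$. Consider the vector
$\Pi_{A_i}(p_i+s_i')-\pi_i-s_i'$. By Eq.~\eqref{s}, $\pi_i+s_i'$ lies in the
ball of radius $A_i$, so the length of this vector is at most
$|p_i-\pi_i|\le C$. The length is also at most $2|s_i'|+A_i-K\le3(A_i-K)$. Its
square is therefore at most $C(H_i+\ell)$. As $\Pi_{A_i}$ is $1$-Lipschitz,
\begin{equation}\label{zeta}
|\zeta_i|\le|Z_{ii}|+e_i,\qquad
e_i^2\le C\big(|a_i-\beta_i|^2+\|q_i\|_{C^1}^2+H_i+R_i+\ell\big).
\end{equation}
By Lemma 1 and Eqs.~\eqref{best} and \eqref{q}, $\Ea\int e_i^2\le\err$.

We now make an energy estimate along the equilibrium trajectories, as in
Ref.~\cite{CDLL}. The coefficients in Eq.~\eqref{b} reach the order $N$, so
Gronwall's lemma cannot be applied to $Y_i^2$ directly. We use the weight
$\omega_i=1+e^{-\Theta_i}\in[1,2]$, which has a large positive drift during
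encounters. By Eq.~\eqref{alg}, $e^{-\Theta_i}Q_i\ge\frac12Q_i-R_i$.
Equation~\eqref{dTheta} then shows that the drift of $\omega_i$ is at least
$Q_i/(4\lambda)-C(n+H_i+R_i)$, and that
$d\langle\omega_i\rangle\le C_*(Q_i+R_i)dt$. We bound the covariation of
$\omega_i$ and $Y_i^2$ by Young's inequality, using half of
$\sum_l|Z_{il}|^2$. The drift of $\omega_iY_i^2$ is then at least
\begin{equation}\label{drift}
\tfrac12|Z_{ii}|^2-4|Y_i||b_i|
+\Big(\frac1{4\lambda}-C_*\Big)Q_iY_i^2-C(n+H_i+R_i)Y_i^2 .
\end{equation}
By Eq.~\eqref{zeta}, $\frac12|Z_{ii}|^2\ge\frac14|\zeta_i|^2-\frac12e_i^2$. The
first two terms of Eq.~\eqref{b} are handled with Eq.~\eqref{alg}:
\begin{align*}
4|Y_i|(C+\kappa H_i)|\zeta_i|
&\le\tfrac1{16}|\zeta_i|^2+\big[C+C_*(Q_i+R_i)\big]Y_i^2,\\
4\kappa\sum_{i,j}|Y_i|h_{ij}|\zeta_j|
&\le\tfrac1{16}\sum_j|\zeta_j|^2+64\kappa^2\sum_{i,j}Y_i^2h_{ij}H_j
\le\sum_i\Big[\tfrac1{16}|\zeta_i|^2+C_*(Q_i+R_i)Y_i^2\Big].
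\end{align*}
In the second line we used
$(\sum_i|Y_i|h_{ij})^2\le H_j\sum_iY_i^2h_{ij}$.

After summation over $i$, the total coefficient of $Q_iY_i^2$ is nonnegative if
$\lambda$ is small. For fixed $N$ the processes $Y_i$ are bounded, so the
stochastic integrals have mean zero. Integrating from $t$ to $T$ gives
\begin{align*}
\Ea\,Y_i(t)^2+\tfrac18\Ea\int_t^T|\zeta_i|^2ds
\le{}&2\,\Ea\,Y_i(T)^2+C\,\Ea\int_t^TY_i^2\,ds\\
&+C\,\Ea\int\Big[e_i^2+|Y_i||r_i|
+Y_i^2\big(H_i+R_i+\ell^{-3}\one_{\mathcal B}\big)\Big].
\end{align*}
We have $|Y_i(T)|\le C\Theta_i(T)$ and $\|\sup_t|Y_i|\|_4\le C$. By Lemma 1 and
the Cauchy-Schwarz inequality, the first and last terms on the right are at most
$\err$. Gronwall's lemma concludes the proof. \hfill$\square$\medskip

It remains to show that the crowd is deterministic. For this we use the duality
argument of Lasry and Lions \cite{LL}. Let $\psi=\hat u-u$, which is uniformly
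Lipschitz and vanishes at time $T$. Since $|\nabla u|\le K$, we have
$\Ham(\nabla u)=\frac12|\nabla u|^2$ and $\Pi_K(\nabla u)=\nabla u$. As $\Ham$
is convex with a $1$-Lipschitz gradient,
\[
\Ham(p')\ge\Ham(p)+\Pi_K(p)\cdot(p'-p)+\tfrac12|\Pi_K(p')-\Pi_K(p)|^2 .
\]
Together with Eq.~\eqref{IW} and $a_i=\zeta_i-\pi_i-s_i$, this shows that the
drift of $\psi(X_i)$ is at most
\[
-\tfrac12|\pi_i-\nabla u(X_i)|^2-g(\tilde m-m)(X_i)
+C\big(|\zeta_i|+H_i+\|q_i\|_{C^1}+\sqrt\ell\big).
\]
By the same inequality and Eq.~\eqref{mfg}, the drift of $\int\psi m\,dx$ is at
least $-g\int(\tilde m-m)m\,dx-C\sqrt\ell$.

We average the first bound over $i$ and subtract the second. The coupling terms
combine through
\begin{equation}\label{pos}
\int_{\mathbb T}(\eta_2*m^N-m)\,d(m^N-m)=\|\nu\|_{L^2}^2+O(\ell),
\end{equation}
and $\tilde m=\eta_2*m^N$ outside $\mathcal B$. The boundary term at $t=0$ is
$O(N^{-1/3})$ in expectation. Indeed, the mean Wasserstein distance between a
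law on $\mathbb T$ and the empirical measure of $N$ independent samples is
$O(N^{-1/3})$ \cite{FG}. With Lemma 3 we obtain
\[
\tfrac12\Ea\int|\pi_i-\nabla u(X_i)|^2+g\,\E\int\|\nu\|_{L^2}^2\le\err .
\]
Since $\xi_i=\zeta_i-\pi_i+\nabla u(X_i)$, the first term is at least
$D/4-\err$. Equation~\eqref{coerc} now gives
\begin{equation}\label{D}
D=\Ea\int\Big|a_i+\nabla u(X_i)+\sum_j\nabla w(X_i-X_j)\Big|^2\le\err .
\end{equation}
This identifies the equilibrium strategies, including their behavior during
encounters. By Lemma 2 the trajectories converge as claimed, and
$\sup_t\E\|\tilde m-m\|_{L^2}\le\err$.

For the costs, subtract from Eq.~\eqref{ghost} the Duhamel formula for $u$. The
two sources differ in $L^2$ by at most
$K\|\nabla\psi\|_{L^2}+|g|\|\tilde m-m\|_{L^2}+C\sqrt\ell$. Gronwall's lemma with
the kernel $(s-t)^{-1/2}$ gives $\sup_t\E\|\psi\|_{H^1}\le\err$. As $\psi$ is
bounded and Lipschitz, $\|\psi\|_\infty\le C\|\psi\|_{L^2}^{2/5}$. Finally
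\[
|\cc_i(0)-u(0,X_i(0))|\le|Y_i(0)|+\|\psi(0)\|_\infty+C\Theta_i(0),
\]
and Lemmas 1 and 3 complete the proof of part (i).

Part (ii) is shorter. Take $\theta=1$ and any admissible controls, and apply
It\^o's formula to $\sum_iu(X_i)+\sum_{i<j}w_{ij}$. By Eqs.~\eqref{mfg} and
\eqref{cell}, its drift plus the running cost in $\mathcal P$ equals
\[
\sum_i\Big[\tfrac12|\xi_i|^2-\tfrac12|s_i|^2
+\tfrac\theta2\sum_j|\nabla w_{ij}|^2
+g\big(\tfrac12\eta_2*m^N-m\big)(X_i)+O(H_i+\ell Q_i+\ell)\Big].
\]
This time the two-body terms cancel, up to $O(R_i)$, for $\theta=1$. Lemma 1 and
Eq.~\eqref{pos} give
\[
\frac{\mathcal P}N=\int_{\mathbb T}u(0)m_0\,dx
-\frac g2\int\|m\|_{L^2}^2
+\frac12\Big(D+g\,\E\int\|\nu\|_{L^2}^2\Big)+O(N^{-c}).
\]
By Eq.~\eqref{s}, the feedback $a_i=-\nabla u(X_i)-s_i'$ is admissible and has
$D\le CN^{-c}$. Being bounded and measurable, it generates a strong solution
\cite{Ver}, and hence an open-loop profile. For this profile the term in
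parentheses is $O(N^{-c})$ by Lemma 2. For a minimizer it is therefore at most
$CN^{-c}$. Equation~\eqref{coerc} gives $D\le CN^{-c}$, and Lemma 2 completes
the proof of the Theorem.

The three constants of Eq.~\eqref{order} lead to different motions of the crowd.
If two solutions of Eq.~\eqref{mfg} with $g\ne g'$ have the same density, the
second equation forces $\nabla u=\nabla u'$. The first then forces
$\nabla m=0$. So whenever $m_0$ is not uniform and both parts of the Theorem
apply, the closed-loop and open-loop limits differ from each other and from the
mean field prediction. For a potential that changes sign, one can even arrange
$g_{3/2}<0<g_1$, by tuning $v$ so that $g_{5/4}=0$. The same pair cost then
produces repulsion in the open-loop limit and, over short horizons, attraction in
the closed-loop one.

To summarize, the correspondence of Ref.~\cite{SGU} extends to the microscopic
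origin of the Gross-Pitaevskii equation, with one change due to strategic
behavior. The open-loop minimizers inherit the bosonic scattering length, whereas
every closed-loop equilibrium produces the constant $g_{3/2}$. The parameters
$K$, $\kappa$ and $\gamma$ of the speed limit appear in neither constant. The
proof does use the speed limit and the smallness of $\lambda$, both to exclude
clusters in Lemma 1 and to absorb the singular terms in Lemma 3. We have not
proved convergence for unrestricted controls, for strong scattering, or for
attractive couplings over long horizons.

\end{document}
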